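# AVOIDING THE NEIGHBOR TAX HAS AN EXACT PRICE: DISTRIBUTION-FREE LIMITS FOR CLASS-WISE MONOTONE LEARNING WITH ABSTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One more training example of a class can raise the error of another class. We determine what it costs to rule out this *neighbor tax* on all data distributions. Our learners know the set of classes and a design demand for them, and they may abstain, which counts as an error. Call a learner *tax-free* if no class's expected error ever rises when an example is added. For any number $K\ge2$ of classes, the limiting error of a tax-free learner can be held within a factor arbitrarily close to $4/3$ of the Bayes error, and no factor below $4/3$ is possible. If only the demand-weighted error must not rise, under all demands within a factor $\rho>1$ of the design, the threshold is exactly $4\rho/(3\rho+1)$. A learner with a smaller factor is taxed at arbitrarily large sample sizes on some fixed distribution. We also characterize the convex accuracy guarantees that tax-free learners can approach for all $K$; the best additive loss is $3-2\sqrt2$. Two balanced classes need no abstention. For many balanced classes, forbidding abstention raises the tax-free factor toward 2, the Cover–Hart constant. The error guarantees are large-sample limits, and the monotonicity is exact at every sample size.

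## 1 INTRODUCTION

A continual learner keeps adding examples to a shared classifier, and would like each addition to be harmless. Anonymous (2026) show that it need not be. For the nearest-mean classifier on Gaussian classes, an example of one class can raise the error of a neighbor. They call this the *neighbor tax*. In high dimension and at large counts, the tax outweighs the benefit once the neighbor is queried about three times as often. On real features they measure a threshold nearer 1.5.

That analysis covers one classifier in one model. Could a better learner avoid the tax? There is reason for hope. Devroye et al. (1996) conjectured that no universally consistent learner has an error that never rises with the sample size, and Pestov (2022) and Bousquet et al. (2022) refuted them. Those constructions protect a single average of the class errors. We show that protecting nearby averages as well is incompatible with consistency, and we find exactly how much accuracy must be given up.

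Two classes show the difficulty. In some region class 1 is common and class 2 is rare, with mass $b$. The best rule answers 1 and has error $b$. Much later, the data reveal that class 2 is packed into thin slivers, where it outweighs class 1 two to one. The best rule now answers 2 on the slivers. Its error is $b/2$, all of it borne by class 1.

A learner that has let the error of class 1 fall to zero cannot follow without taxing that class. Suppose it had instead kept an error of $b/3$ on class 1 in reserve. It pays $4b/3$ at first. Later it gives two thirds of the slivers to class 2 and pays $b/3+b/3$. Both times it pays $4/3$ of the optimum. Our main result is that this example is the worst case, however many classes there are and however often the data reveal new structure.

Which parts are new? Hiding fine structure from a finite sample is classical (Devroye, 1982). Updating at sparse sample sizes, with a shrinking handicap to absorb sampling error, follows the work on monotone learning cited above. The new step is a way to choose the reserves. We find a polytope of per-class accuracies that grows as information arrives and whose every point can be delivered. There are three contributions.

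1. *The price* (Section 4). With abstention allowed, safety under demand shifts of up to $\rho$ costs a factor of exactly $4\rho/(3\rho+1)$, as an infimum over learners. This is $6/5$ at $\rho=3$ and $4/3$ for tax-free learning.
2. *The frontier* (Section 5). One explicit inequality decides which convex guarantees tax-free learners can approach for all numbers of classes.
3. *The role of abstention* (Section 6). It is unnecessary for two balanced classes. Without it, the tax-free factor for $K$ balanced classes lies between $2-2/K$ and 2.

## 2 RELATED WORK

**Monotone learning.** Viering et al. (2019) asked when more data cannot increase expected risk. Mhammedi (2021) gave learners whose risk is monotone with high probability. Pestov (2022) built a universally consistent binary classifier with monotone expected error. Bousquet et al. (2022) gave a general transformation that also covers multiclass problems. These results concern one scalar risk and correspond to the endpoint $\rho=1$ of our formula. We know of no earlier determination of the price for any $\rho>1$.

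**Nearest neighbors.** The nearest-neighbor rule has limiting error at most twice the Bayes error (Cover & Hart, 1967). It is not monotone: with one example per class it can be worse than chance (Bleakley & Ramdas, 2026). Theorem 6 obtains the factor 2 with every class's error monotone.

**Irrevocable allocation.** Accuracy granted by a tax-free learner cannot be taken back, much like a promotion in the one-way model of Anonymous (2026). Holding a reserve against better future offers recalls one-way trading (El-Yaniv et al., 2001). Asking that nobody lose when opportunities grow recalls resource monotonicity in fair division (Moulin & Thomson, 1988). Our polytopes are polymatroids (Edmonds, 1970), built from set functions of the kind used in airport games (Littlechild & Owen, 1973). They grow because convex functions of a posterior increase with information (Blackwell, 1953).

## 3 THE MODEL: ONE DESIGN DEMAND, MANY REAL ONES

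There are $K\ge2$ classes. An *instance* $P=(P_1,\dots,P_K)$ consists of arbitrary Borel distributions on $\mathbb R^d$. At a count vector $m\in\mathbb N^K$, the learner holds $m_j$ independent examples from each $P_j$.

A *learner* is a measurable map from the examples and a query to a distribution over the $K$ labels and one further answer, *abstain*. Abstention always counts as an error. Let $a_j(m;P)$ be the probability of a correct answer on a query from $P_j$, averaged over the examples, and let $e_j=1-a_j$.

The learner knows $K$ and a *design demand* $\lambda$, a probability vector with positive entries. Its risk is $R(m;P)=\sum_j\lambda_je_j(m;P)$. The Bayes risk $R^*(P)$ is the least risk of any classifier. The learner has *ratio* $c$ if
$$\limsup_{\min_j m_j\to\infty}R(m;P)\le c\,R^*(P)\qquad\text{for every }P.$$
Ratio 1 is universal consistency.

**Safety.** Fix $\rho\in(1,\infty]$ and write
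$$\sigma=\frac1\rho,\qquad c_\rho=\frac4{3+\sigma}.$$
For finite $\rho$, this gives $c_\rho=4\rho/(3\rho+1)$. A learner is *$\rho$-safe* if, for every $P$ and every $w\in[\sigma,1]^K$, the weighted error
$$\sum_j w_j\lambda_j\,e_j(m;P)$$
is nonincreasing in each coordinate of $m$. The real demand ratio of any two classes may thus differ from the design by a factor up to $\rho$. An $\infty$-safe learner is *tax-free*: every class's error is nonincreasing in every class's count.

**What the model covers.** The label set is fixed, so we study adding examples and not adding classes. The results are distribution-free, and a learner designed only for Gaussian classes may do better on them. We claim no convergence rate and no computational efficiency.

## 4 THE PRICE: WHAT SAFETY COSTS

How close to the Bayes risk can a safe learner come? The next two theorems match.

**Theorem 1 (Safety at ratio $c_\rho+\varepsilon$).** *For every $K\ge2$, design demand $\lambda$, $\rho\in(1,\infty]$ and $\varepsilon>0$, some $\rho$-safe learner, which may abstain, has ratio $c_\rho+\varepsilon$.*

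In words: the price does not grow with the number of classes. The tax-free learner looks at each cell of a partition of the feature space. If the most likely class of a set $S$ has posterior $q$ there, the cell adds $(4q-1)^+/3$, per unit of mass, to a ceiling on the accuracy granted to $S$. These ceilings only rise as the partition is refined, and any grants that respect them can be honored together (proof in Appendix A).

For the converse, give class 1 the largest permitted weight:
$$\Phi(m;P)=\lambda_1e_1(m;P)+\sigma\sum_{j\ge2}\lambda_je_j(m;P).$$

**Theorem 2 (Below $c_\rho$, the tax keeps returning).** *Fix $K\ge2$, $\lambda$ and $\rho\in(1,\infty]$. Suppose a learner, with or without abstention, has ratio $c<c_\rho$. Then there is an instance $P$ with bounded densities on $[0,1]$ such that, at count vectors with arbitrarily large minimum, one more example of class 2 strictly increases $\Phi(m;P)$.*

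In words: waiting for large samples does not help. For $\rho=\infty$, the harm is exactly a neighbor tax, since an example of class 2 raises the error of class 1. The proof shows that such instances are generic, in the sense of Baire category, within a compact family of bounded densities (Appendix B).

**Corollary 3 (Consistency tolerates no shift).** *No universally consistent learner is $\rho$-safe for any $\rho>1$, even if safety is required only beyond an instance-dependent sample size.*

This follows because $c_\rho>1$. The threshold of about three in Anonymous (2026, Corollary 4) therefore has no distribution-free counterpart above one for consistent learners. Guaranteeing a threshold of three costs a factor $6/5$.

## 5 THE FRONTIER: WHICH GUARANTEES ARE POSSIBLE

A ratio says little when the Bayes error is large, so we also consider guarantees on accuracy. Call a function $g$ *attainable* if, for every $K$, $\lambda$ and $\varepsilon>0$, some tax-free learner has limiting accuracy at least $g(1-R^*(P))-\varepsilon$ on every $P$. Abstention is allowed.

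**Theorem 4 (The ladder test).** *Let $g:[0,1]\to[0,1]$ be continuous and convex, with $g(0)=0$. Then $g$ is attainable if and only if*
$$\sum_{i=1}^k\frac{g(q_i)-g(q_{i-1})}{q_i}\le1\tag{1}$$
*for every finite sequence $0=q_0<q_1\le\dots\le q_k$ with $\sum_iq_i\le1$.*

In words: groups of classes with demands $q_1,q_2,\dots$ become learnable one after another and compete for the same queries. To keep its guarantee, the learner gives group $i$ the share of queries shown in the $i$th term. The shares must fit, and there is no other obstruction (proof in Appendix C).

**Corollary 5 (The additive price).** *For $\delta\ge0$, the guarantee $g(p)=(p-\delta)^+$ is attainable if and only if $\delta\ge3-2\sqrt2\approx0.172$.*

## 6 WHEN THE CLASSIFIER MUST ANSWER

A classifier that cannot abstain grants accuracy by guessing, before it has learned anything. Those grants also bind.

**Theorem 6 (The price without abstention).** *Consider learners that never abstain.*

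*(a) For every $K$ and $\lambda$, some tax-free learner has ratio 2.*

*(b) For uniform $\lambda$, no tax-free learner has ratio below $2-2/K$.*

*(c) For $K=2$ and uniform $\lambda$, and for every $\rho\in(1,\infty]$ and $\varepsilon>0$, some $\rho$-safe learner has ratio $c_\rho+\varepsilon$.*

In words: in ordinary balanced binary classification, keeping both kinds of error monotone costs a factor $4/3$. As the number of classes grows, the factor tends to 2, and the option to abstain brings it back to $4/3$ (proof in Appendix D).

**Conclusion.** Every universally consistent learner pays the neighbor tax on some distribution. A learner that may abstain can avoid it by keeping error in reserve, at a worst-case cost of one third of the Bayes error. Three questions remain open: whether the infimum $c_\rho$ is attained, the exact price without abstention for each $K\ge3$, and the price when new classes may enter.

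## A PROOF OF THE UPPER BOUND

We first choose per-class accuracies as if the instance were known on finite partitions. We then pass to samples, and finally supply the ceilings that give $c_\rho$.

### A.1 Partitions and ceilings

Fix nested finite partitions $\Pi_0,\Pi_1,\dots$ of $\mathbb R^d$ that generate the Borel sets, with $\Pi_0$ trivial. A cell $A$ has mass and posterior
$$\pi(A)=\sum_j\lambda_jP_j(A),\qquad \mu_j(A)=\lambda_jP_j(A)/\pi(A).$$
For a continuous function $F$ on the probability simplex, put
$$\mathbb E_tF=\sum_{A\in\Pi_t}\pi(A)F(\mu(A)),$$
omitting cells of mass zero. This is continuous in the cell probabilities $(P_j(A))_{j,A}$, which range over a compact set. If $F$ is convex, then $\mathbb E_tF$ is nondecreasing in $t$, by Jensen's inequality. Write $p=\max_j\mu_j$. Martingale convergence gives $\mathbb E_tp\to1-R^*$.

For a vector $u$, write $u(S)=\sum_{j\in S}u_j$ and $|u|=u([K])$. Let $G$ be a nondecreasing submodular set function on $[K]$ with $G(\emptyset)=0$. Its *polymatroid* is
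$$Q(G)=\{u\ge0:\ u(S)\le G(S)\text{ for all }S\}.$$
We use two standard facts (Schrijver, 2003, Chapter 44):

- For $u\in Q(G)$, the *tight* sets, those with $u(S)=G(S)$, are closed under union.
- For two such functions, $Q(G+G')=Q(G)+Q(G')$.

Let $h_1,\dots,h_K$ be continuous nonnegative functions on the simplex, with $h_j(\mu)=0$ whenever $\mu_j=0$. Put $G_\mu(S)=\max_{j\in S}h_j(\mu)$ and $G_\mu(\emptyset)=0$. This set function is nondecreasing and submodular. We call the $h_j$ *ceilings* if two conditions hold:

- **(C1)** Every $u\in Q(G_\mu)$ satisfies $\sum_{j:\mu_j>0}u_j/\mu_j\le1$.
- **(C2)** For every $S$, the function $H_\mu(S)=(1-\sigma)G_\mu(S)+\sigma G_\mu([K])$ is convex in $\mu$.

Write $G_t(S)=\mathbb E_tG_\mu(S)$ and $H_t(S)=\mathbb E_tH_\mu(S)$. By (C2), $H_t(S)$ is nondecreasing in $t$. In particular, so is $G_t([K])=H_t([K])$.

### A.2 Accuracies that can be kept

A classifier *realizes* a vector $u$ if its accuracy $a_j$ on each class satisfies $\lambda_ja_j=u_j$.

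**Lemma 7 (Targets).** *Given ceilings, there are vectors $u^t$, continuous in the cell probabilities on $\Pi_t$, such that:*

*(i) some randomized classifier that is constant on the cells of $\Pi_t$ realizes $u^t$;*

*(ii) $|u^t|=G_t([K])$;*

*(iii) $\langle w,u^t\rangle$ is nondecreasing in $t$ for every $w\in[\sigma,1]^K$.*

*Proof.* Set $u^{-1}=0$. Obtain $u^t$ from $u=u^{t-1}$ in two passes.

- *Trim.* Start from $v=0$. For $j=1,\dots,K$, raise $v_j$ as far as the constraints $v_j\le u_j$ and $v\in Q(G_t)$ allow.
- *Fill.* Go through the coordinates again, raising each as far as membership in $Q(G_t)$ allows. The result is $u^t$.

Each increment is a minimum of finitely many continuous functions, so $u^t$ is continuous. After filling, every coordinate lies in a tight set. Hence $[K]$ is tight, which is (ii).

For (i), use the sum formula to write $u^t=\sum_A\pi(A)u^A$ with $u^A\in Q(G_{\mu(A)})$. On cell $A$, answer $j$ with probability $u_j^A/\mu_j(A)$, reading $0/0$ as 0, and otherwise abstain. By (C1) this is a valid rule. It gives $\lambda_ja_j=\sum_A\pi(A)u_j^A=u_j^t$.

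For (iii), let $t\ge1$. We have $u\in Q(G_{t-1})$ and $H_{t-1}\le H_t$, so
$$(1-\sigma)u(S)+\sigma|u|\le H_t(S)\qquad\text{for all }S.\tag{2}$$
Let $v$ be the trimmed vector and $T$ the union of its tight sets. Outside $T$ we have $v_j=u_j$. Trimming therefore removes a total of $L=u(T)-G_t(T)$.

Let $\Gamma=G_t([K])-|u|$ be the net gain. At $S=T$, inequality (2) reads $(1-\sigma)L\le\sigma\Gamma$. Filling adds a total of $L+\Gamma$, so
$$\langle w,u^t-u\rangle\ge\sigma(L+\Gamma)-L\ge0.\qquad\square$$

### A.3 From cell probabilities to samples

**Lemma 8 (Sampling).** *Given ceilings and $\varepsilon\in(0,1)$, some $\rho$-safe learner has limiting accuracy*
$$(1-\varepsilon)\lim_tG_t([K])+\varepsilon\lim_t\mathbb E_t\textstyle\sum_j\mu_j^2.$$

*Proof.* Answering $j$ with probability $\mu_j(A)$ realizes the vector $s^t$ with $s_j^t=\mathbb E_t\mu_j^2$. By convexity, $s_j^t$ is nondecreasing in $t$, and $s_j^0=\lambda_j^2$. Put $\theta_t=1-2^{-t}$ and
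$$z^t=\theta_t\big((1-\varepsilon)u^t+\varepsilon s^t\big).$$
This vector is continuous in the cell probabilities. It is realized by mixing the two classifiers with abstention. For $w\in[\sigma,1]^K$, Lemma 7(iii) gives
$$\langle w,z^{t+1}-z^t\rangle\ge2^{-t-1}\varepsilon\sum_jw_j\lambda_j^2.\tag{3}$$

Take $n$ examples of each class, and let $\hat P$ be their cell frequencies on $\Pi_t$. Use a classifier that would realize $z^t(\hat P)$ if $\hat P$ were the truth. Its actual value of $\lambda_ja_j$ differs from $z_j^t(\hat P)$ by at most $\|\hat P_j-P_j\|_1$. The expectation of this distance is at most $\sqrt{|\Pi_t|/n}$.

Since $z^t$ is uniformly continuous, there is a sample size $n_t$ at which the expected accuracies satisfy
$$|\lambda_ja_j-z_j^t(P)|\le2^{-t-2}\varepsilon\lambda_j^2\qquad\text{for all }P\text{ and }j.\tag{4}$$
Choose the $n_t$ strictly increasing. We may take $n_0=0$, because $z^0=0$.

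At count vector $m$, the learner takes the largest $t$ with $n_t\le\min_jm_j$. It applies this rule to the first $n_t$ examples of each class. A new example either leaves $t$ unchanged or raises it by one. In the second case, the gain (3) covers the two deviations (4). The learner is therefore $\rho$-safe, and (4) also gives the limit. □

### A.4 The ceilings for Theorem 1

Put $y=1-\sigma\in(0,1]$ and $c=c_\rho=4/(4-y)$. Define
$$g(q)=\big(1-c(1-q)\big)^+=c\,(q-y/4)^+,\qquad h_j(\mu)=\frac{\big(g(\mu_j)-\sigma g(p)\big)^+}{y}.$$
Then $G_\mu([K])=g(p)$, and
$$H_\mu(S)=\max\Big\{\sigma g(p),\ \max_{j\in S}g(\mu_j)\Big\}.$$
This is a maximum of convex functions, so (C2) holds.

We check (C1). If $p\le y/4$, all $h_j$ vanish. Otherwise
$$h_j=\frac cy(\mu_j-q_0)^+,\qquad q_0=(1-y)p+\frac{y^2}4<p.$$
List the posteriors above $q_0$ as $q_1\le\dots\le q_k=p$. Let $u\in Q(G_\mu)$. It vanishes on the unlisted classes, and its total on the first $i$ listed classes is at most $(c/y)(q_i-q_0)$. The weights $1/q_i$ are nonincreasing, so summation by parts gives
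$$\frac yc\sum_j\frac{u_j}{\mu_j}\le\sum_{i=1}^k\frac{q_i-q_{i-1}}{q_i}
=\frac{p-q_0}p+\frac1p\sum_{i<k}\frac{(q_i-q_{i-1})(p-q_i)}{q_i}.\tag{5}$$

Fix $i<k$, and write $q=q_i$ and $r=p-q$. Since $p+q\le1$,
$$q_i-q_{i-1}\le q-q_0\le yp-r-\tfrac{y^2}4(p+q).$$
Multiply by $r$ and use $r(yp-r)\le y^2p^2/4$:
$$(q_i-q_{i-1})(p-q_i)\le\tfrac{y^2}4p^2-\tfrac{y^2}4(p^2-q^2)=\tfrac{y^2}4q_i^2.$$
Also $\sum_{1\le i<k}q_i\le1-p$. The right side of (5) is therefore at most
$$y-\frac{y^2}{4p}+\frac{y^2(1-p)}{4p}=y-\frac{y^2}4=\frac yc.$$
This proves (C1).

Now apply Lemma 8. We have $g(p)\ge1-c(1-p)$ and $\sum_j\mu_j^2\ge p^2\ge1-2(1-p)$. The limiting risk is thus at most $((1-\varepsilon)c+2\varepsilon)R^*\le(c+\varepsilon)R^*$. This proves Theorem 1. □

## B PROOF OF THE LOWER BOUND

### B.1 A space in which fine structure is invisible

We work on $[0,1]$, viewed as a segment of $\mathbb R^d$. Describe an instance by its weighted densities $f_j=\lambda_j\,dP_j/dx$. Let
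$$V=\Big\{v\in\mathbb R^K:\ v\ge0,\ \sum_jv_j\le3\Big\}.$$
Let $\mathcal P$ consist of the measurable $f:[0,1]\to V$ with $\int f=\lambda$, with the metric
$$\operatorname{dist}(f,f')=\max_j\sup_x\Big|\int_0^x(f_j-f_j')\Big|.$$
This space is compact, by the Arzelà–Ascoli theorem applied to the primitives. It has two further properties.

*Rearrangement.* Suppose $f$ and $f'$ have equal integrals over each interval of a partition of mesh $\delta$. Then $\operatorname{dist}(f,f')\le3\delta$.

*Continuity.* For every learner and every $m$, the accuracy $a_j(m;\cdot)$ is continuous on $\mathcal P$. Indeed, it is the integral of a fixed bounded function against the product density of the examples and the query. Convergence in $\mathcal P$ makes the integrals of these product densities over boxes converge. The densities are uniformly bounded, and step functions are dense in $L^1$.

### B.2 Theorem 2

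*Proof.* Let $\mathcal F_n\subseteq\mathcal P$ be the set of instances on which adding a class-2 example never increases $\Phi$ once $\min_jm_j\ge n$. By continuity, $\mathcal F_n$ is closed. We show that it has empty interior. Baire's theorem then gives a dense $G_\delta$ set of instances outside every $\mathcal F_n$, which proves the theorem.

Suppose a nonempty open set $U$ lies in $\mathcal F_{n_0}$. Fix $\beta\in(0,1/2)$.

*Step 1: an instance with one small overlap.* Take $f\in U$ and mix in a little of the constant function $\lambda$. The result stays in $U$, and its values lie in a compact subset of the interior of $V$.

Let $\omega=(1,\beta,0,\dots,0)$. For some $s>0$, every interval average of this function equals $s\omega$ plus $1-s$ times a convex combination of vertices of $V$. On each interval of a fine partition, replace the function by a step function with those values in those proportions.

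By rearrangement, this gives an instance $P\in U$. It equals $\omega$ on a finite union $I$ of intervals of total length $s$. Elsewhere at most one class has positive density. Hence $R^*(P)=b$, where $b=s\beta$.

*Step 2: the learner commits.* Choose $n\ge n_0$ so that $R(m;P)\le(c+\beta)b$ whenever $\min_jm_j\ge n$. For such $m$, let $\alpha$ be the average probability of answering 2 on $I$. Then $\lambda_1e_1\ge s\alpha$. Since $c+\beta<2$, we get $\alpha\le2\beta$, and so $\lambda_2e_2\ge b(1-2\beta)$. It follows that
$$\Phi(m;P)\le R(m;P)-(1-\sigma)\lambda_2e_2\le b\,(c-1+\sigma+3\beta).\tag{6}$$

*Step 3: hide slivers.* Put $\tau=(1+\sigma)/2\in[1/2,1)$. Cut $I$ into intervals of length at most $\delta$. View each piece as a circle, and choose in it an independent, uniformly rotated arc of relative length $\beta\tau$. Let $J$ be the union of the arcs. Its length is $\tau b$.

Define a random instance $P'$ by setting $f_2=1/\tau$ on $J$ and $f_2=0$ on $I\setminus J$. Change nothing else. Each piece keeps its class-2 mass, and $1+1/\tau\le3$. So for small $\delta$, every outcome $P'$ lies in $U$. Its Bayes risk is $\tau b$.

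Consider $n$ class-2 examples and one class-2 query. The pieces they fall in have the same law under $P$ and $P'$. Given that no two share a piece, their positions within the pieces are independent and uniform after averaging over the arcs. The probability of a shared piece tends to zero with $\delta$. The other classes are unchanged. Hence, for small $\delta$,
$$\mathbb E\,\Phi(m;P')\le\Phi(m;P)+\beta b\qquad\text{for every }m\text{ with }m_2=n.$$

Apply this at $m=(M,n,M,\dots,M)$ with $M\ge n$. Since $P'\in\mathcal F_{n_0}$, raising $m_2$ to $M$ cannot increase $\Phi$. Together with (6), this gives
$$\mathbb E\,\Phi(M\mathbf 1;P')\le b\,(c-1+\sigma+4\beta).\tag{7}$$

*Step 4: the commitment is too costly.* On $P'$, let $\alpha'$ be the average probability of answering 1 on $J$. Then $\lambda_1e_1\ge\tau b(1-\alpha')$ and $\lambda_2e_2\ge b\alpha'$. Therefore
$$R+\Phi\ge2\lambda_1e_1+2\tau\lambda_2e_2\ge2\tau b.$$
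The ratio guarantee now gives $\liminf_M\Phi(M\mathbf 1;P')\ge(2-c)\tau b$ for every $P'$. By Fatou's lemma and (7),
$$(2-c)\tau\le c-1+\sigma+4\beta.$$
Letting $\beta\to0$ gives $c\ge4/(3+\sigma)$, a contradiction. □

## C PROOFS OF THE FRONTIER

### C.1 Theorem 4

*Proof.* The hypotheses make $g$ nondecreasing.

*Sufficiency.* Take $\sigma=0$ and $h_j=g(\mu_j)$. Convexity of $g$ gives (C2). List the positive posteriors as $q_1\le\dots\le q_k$. As in (5), summation by parts bounds $\sum_ju_j/\mu_j$ by the left side of (1). This gives (C1). By Lemma 8 and Jensen's inequality, the limiting accuracy is at least $(1-\varepsilon)g(1-R^*)$.

*Necessity.* By continuity, it suffices to prove (1) for rational $q_i$. Take $K$ large with every $q_iK$ an integer, and let $\lambda$ be uniform. Choose disjoint groups of classes $B_1,\dots,B_k$ with $|B_i|=q_iK$. Fix a tax-free learner that attains $g$ to within $\varepsilon$.

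*Experiment $i$* observes $z\in B_1\times\dots\times B_i$. For a class $j\in B_l$ with $l\le i$, the coordinate $z_l$ equals $j$, and the other coordinates are independent and uniform. For every other class, $z$ is uniform. The average of the class distributions over each group is then uniform.

Consider any classifier for experiment $i$. For $l\le i$, its average accuracy on $B_l$ is the probability that it answers $z_l$ on a uniform $z$. The labels $z_1,\dots,z_i$ are distinct, so these $i$ averages sum to at most 1. The remaining classes share one distribution, so their accuracies also sum to at most 1. Always answering $z_i$ shows that the Bayes accuracy is at least $q_i$.

Represent experiment $i$ in $\mathcal P$ by assigning the outcomes $z$ to disjoint finite unions of intervals, all of equal length. Spread each class's probability of $z$ uniformly over the assigned set. Averaging a classifier over these sets preserves its accuracies, so the bounds above still hold.

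Now cut these sets into short intervals, and split each interval equally among the values of $z_{i+1}$. This represents experiment $i+1$. By rearrangement, it can be made arbitrarily close to the given representation of experiment $i$.

The limiting accuracy $\bar a_j(P)=\sup_na_j(n\mathbf 1;P)$ is a supremum of continuous functions, so it is lower semicontinuous. We can therefore choose representations $P^1,\dots,P^k$ with
$$\bar a_j(P^{i+1})\ge\bar a_j(P^i)-\varepsilon\qquad\text{for all }i,j.$$
Let $x_l$ be the average of $\bar a_j(P^k)$ over $B_l$. Then $\sum_lx_l\le1$. The guarantee at $P^i$ gives
$$\sum_{l\le i}q_lx_l\ge g(q_i)-k\varepsilon-1/K.$$
Multiply the $i$th inequality by $1/q_i-1/q_{i+1}\ge0$, reading $1/q_{k+1}$ as 0, and sum. The left side becomes $\sum_lx_l$, so
$$1\ge\sum_i\frac{g(q_i)-g(q_{i-1})}{q_i}-\frac{k\varepsilon+1/K}{q_1}.$$
Let $\varepsilon\to0$ and $K\to\infty$. □

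### C.2 Corollary 5

*Proof.* Terms with $q_i\le\delta$ contribute nothing to (1), so assume $q_1>\delta$. The case $k=1$ always passes.

For $k=2$, the worst choice is $q_2=1-q_1$. Condition (1) then becomes $\delta\ge3-2q_2-1/q_2$. The right side has maximum $3-2\sqrt2$, at $q_2=1/\sqrt2$. There $q_1>3-2\sqrt2$, so every smaller $\delta$ fails.

It remains to check $k\ge3$ at $\delta=3-2\sqrt2$. Put $v_0=1$ and $v_i=q_i/\delta>1$. Then $\sum_{i\ge1}v_i<5.83$, so $k\le5$. The left side of (1) is $k-\sum_iv_{i-1}/v_i$. By the AM–GM inequality, it is at most 1 whenever $v_k\le(k/(k-1))^k$. This covers three cases:

- $k=5$, where $v_5<1.83$;
- $k=4$, where $v_4<2.83$;
- $k=3$ with $v_2\ge1.5$, where $v_3<3.33$.

If $k=3$ and $v_2<1.5$, then $v_3<3.83$, and
$$\sum_i\frac{v_{i-1}}{v_i}\ge\frac2{\sqrt{v_2}}+\frac{v_2}{3.83}>2.$$
The last step holds because the middle expression decreases on $[1,1.5]$ and exceeds $2.02$ at $1.5$. □

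## D PROOFS WITHOUT ABSTENTION

When all classes are identical, the accuracies of a learner that never abstains sum to 1. No uniform slack like (3) is then available to absorb sampling error. We use unbiased estimation instead (Halmos, 1946).

**Lemma 9 (Polynomial rules).** *Fix a finite partition. Let $x_j(A)$ be polynomials in the cell probabilities that are strictly positive and sum to 1 over $j$, on every instance. For large $n$, some rule using $n$ examples per class never abstains and answers $j$ on $A$ with expected probability exactly $x_j(A)$, on every instance.*

*Proof.* Let $N_{iA}$ count the class-$i$ examples in cell $A$, and let $(n)_r$ denote the falling factorial. In $x_1,\dots,x_{K-1}$, replace each monomial $\prod_{i,A}P_i(A)^{r_{iA}}$ by its unbiased estimator
$$\prod_i\frac{\prod_A(N_{iA})_{r_{iA}}}{(n)_{\sum_Ar_{iA}}}.$$
Give label $K$ the remaining probability. On every sample, each resulting value is within $O(1/n)$ of the corresponding polynomial evaluated at the empirical frequencies. By compactness the polynomials are bounded away from zero. So all values are positive for large $n$. □

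As in Lemma 8, a sequence of such rules, used from increasing sample sizes $n_t$ onward, defines a learner. It therefore suffices to construct polynomial rules with monotone accuracies.

### D.1 Theorem 6(a)

*Proof.* Let $\theta_t=1-2^{-t}$ and $\delta_0=1$. For $t\ge1$, choose $\delta_t>0$ with $2|\Pi_t|\delta_t<\min(2^{-t},\delta_{t-1})$. Put $\varphi_0=0$. For $t\ge1$, the Weierstrass theorem gives a polynomial $\varphi_t$ with
$$\frac{\theta_t}{r+2\delta_t}\le\varphi_t(r)\le\frac{\theta_t}{r+\delta_t}\qquad(0\le r\le1).$$
Write $\Delta_j=P_j-\pi$. For $A\in\Pi_t$, define
$$x_j^t(A)=\lambda_j\Big[1+\Delta_j(A)\varphi_t(\pi(A))-\sum_{B\in\Pi_t}\Delta_j(B)\,\pi(B)\varphi_t(\pi(B))\Big].$$
These sum to 1 over $j$, because $\sum_j\lambda_j\Delta_j=0$. At $t=0$, the rule guesses from $\lambda$ and needs no data.

*Positivity.* Let $t\ge1$. The second term in the bracket is at least $-\theta_t$. Since $\sum_B\Delta_j(B)=0$, the subtracted sum equals
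$$\sum_B\big(\pi(B)-P_j(B)\big)\big(\theta_t-\pi(B)\varphi_t(\pi(B))\big).$$
The second factor lies between 0 and $2\delta_t/(\pi(B)+2\delta_t)$, so each term is at most $2\delta_t$. The bracket is thus at least $2^{-t}-2|\Pi_t|\delta_t>0$, and Lemma 9 applies.

*Monotonicity.* The accuracy on class $j$ is
$$\sum_AP_j(A)x_j^t(A)=\lambda_j(1+b_j^t),\qquad b_j^t=\sum_{A\in\Pi_t}\Delta_j(A)^2\varphi_t(\pi(A)).$$
For $s<t$, the Cauchy–Schwarz inequality inside each cell of $\Pi_s$ gives
$$b_j^t\ge\theta_t\sum_{A\in\Pi_s}\frac{\Delta_j(A)^2}{\pi(A)+2|\Pi_t|\delta_t}.\tag{8}$$
Take $s=t-1$ and use the upper bound on $\varphi_{t-1}$. This yields
$$0\le b_j^{t-1}\le(\theta_{t-1}/\theta_t)\,b_j^t.\tag{9}$$
Every accuracy is therefore nondecreasing in $t$.

*The limit.* Fix $s$ and let $t\to\infty$ in (8). The limiting overall accuracy is at least
$$\sum_j\lambda_j^2\sum_{A\in\Pi_s}\frac{P_j(A)^2}{\pi(A)}=\mathbb E_s\sum_j\mu_j^2\ge1-2(1-\mathbb E_sp).$$
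Letting $s\to\infty$ bounds the limiting risk by $2R^*$. □

### D.2 Theorem 6(b)

*Proof.* Fix any count vector $m$. If all classes are uniform on $[0,1]$, some class $j$ has accuracy at least $1/K$ at $m$. Keep $P_j$ uniform. Make the other classes uniform on finely interleaved disjoint sets, each of length $1/(K-1)$. The Bayes risk is now $1/K$.

By rearrangement and continuity (Appendix B.1), a fine enough interleaving gives $a_j\ge1/K-\varepsilon$ at $m$. A tax-free learner preserves this at all larger counts.

The distribution $P_j$ is the average of the others, so their errors sum to at least $(K-1)a_j$. Hence
$$R\ge\frac{1-a_j+(K-1)a_j}K\ge\Big(2-\frac2K-K\varepsilon\Big)R^*.$$
Let $\varepsilon\to0$. □

### D.3 Theorem 6(c)

*Proof.* We adjust the targets of Lemma 7, approximate them by polynomial rules, and absorb the approximation error with the rule of Appendix D.1. Assume $\varepsilon<1$.

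*Step 1: targets that start at chance.* Use the ceilings of Appendix A.4. Note that
$$G_0([2])=H_0(\{1\})=H_0(\{2\})=g(1/2)=\frac{1+\sigma}{3+\sigma}<\frac12.$$
Set $u^t=(1/4,1/4)$ while $G_t([2])\le1/2$. Afterwards, obtain $u^t$ by trimming and filling.

When $G_t([2])\ge1/2$, the vector $(1/4,1/4)$ satisfies (2). For a singleton $S$, the left side is $(1+\sigma)/4\le H_0(S)\le H_t(S)$. The other two sets are immediate. So Lemma 7(iii) holds across the switch. If $G_t([2])=1/2$, then $\Gamma=L=0$ in that proof, and the two definitions agree. Hence $u^t$ is continuous. In all cases $|u^t|=\max(1/2,G_t([2]))$.

These targets need no abstention. At chance, toss a fair coin. Otherwise, the target accuracies $a=2u^t$ satisfy $a_1+a_2>1$. Replacing abstentions by any label gives a classifier with accuracies $z\ge a$. Let
$$r=\frac{a_1+a_2-1}{z_1+z_2-1}\in(0,1].$$
The inequality $z_1(1-a_2)\ge a_1(1-z_2)$ gives $a_1\ge rz_1$, and likewise $a_2\ge rz_2$. Use that classifier with probability $r$, and answer $j$ outright with probability $a_j-rz_j$. These probabilities sum to 1, and the resulting accuracies are $a$.

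*Step 2: a polynomial approximation.* Write this rule's probability of answering 1 as $1/2+\xi_t(P)$, a vector indexed by cells. Its gains over chance are
$$\gamma_1^t=\langle\xi_t,P_1\rangle,\qquad\gamma_2^t=-\langle\xi_t,P_2\rangle.$$
They equal $2u_j^t-1/2$, so they are continuous in $P$.

Let $D_t=\sum_{A\in\Pi_t}\Delta_1(A)^2$. Where $D_t=0$, we have $G_t([2])=g(1/2)<1/2$. By compactness, there is $d_t>0$ such that $\xi_t=0$ whenever $D_t<d_t$. Define
$$\zeta_t(P)=D_t(P)\;\mathbb E\left[\frac{\xi_t(\hat P)}{\max(D_t(\hat P),d_t)}\right],$$
where $\hat P$ is the empirical distribution of $n'$ examples per class. This is a polynomial in the cell probabilities.

As $n'\to\infty$, uniform continuity gives two estimates, both uniform in $P$:

- every entry of $\zeta_t$ has absolute value at most $1/2+\eta_t$;
- the gains $\langle\zeta_t,P_1\rangle$ and $-\langle\zeta_t,P_2\rangle$ differ from $\gamma_1^t$ and $\gamma_2^t$ by at most $\eta_tD_t(P)$.

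Here $\eta_t>0$ can be made as small as we like. The second estimate uses the identity $D_t\gamma^t/\max(D_t,d_t)=\gamma^t$.

*Step 3: absorb the error.* At stage $t$, answer 1 with probability
$$(1-\varepsilon)(1/2+\zeta_t)+\varepsilon x_1^t.$$
The polynomial $x_1^t$ is bounded away from 0 and 1. So for small $\eta_t$ this probability lies strictly between 0 and 1, and Lemma 9 applies. Stage 0 is a fair coin.

Since $\Delta_2=-\Delta_1$, the rule $x^t$ has the same gain $b^t/2$ on both classes, where $b^t=b_1^t=b_2^t$. We have $b^t\ge\theta_tD_t/3$ and $D_0=0$. Together with (9), this gives constants $\kappa_t>0$, independent of $P$, with
$$b^{t+1}-b^t\ge\kappa_t(D_t+D_{t+1}).$$
For $t\ge1$, also require $\eta_t\le\varepsilon\min(\kappa_{t-1},\kappa_t)/2$. On each class, the improvement contributed by $x^t$ then covers the approximation errors at both ends of a step. The targets satisfy Lemma 7(iii), so the learner is $\rho$-safe.

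Taking $\eta_t\to0$, its limiting risk is at most $((1-\varepsilon)c_\rho+2\varepsilon)R^*\le(c_\rho+\varepsilon)R^*$. □
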